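\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\KK}{K(X:Y||Z)}
\newcommand{\KAB}{\overrightarrow{K}(X:Y||Z)}
\newcommand{\KBA}{\overleftarrow{K}(X:Y||Z)}

\title{The Exact Two-Way Secret Key Rate of Typical Distributions\\ with a Small Eavesdropper Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the two-way secret key rate of most sources $p_{XYZ}$ in which the eavesdropper's alphabet is small compared with that of one honest party. Let $d=\max\{|\mc X|,|\mc Y|\}$ and suppose that $|\mc Z|\leq\sqrt d/(\ln d)^2$. Then all but a fraction $O(1/d)$ of the distributions, measured by volume, satisfy $\KK=I(X:Y\downarrow Z)=I(X:Y)$. The equalities are exact, and seven public messages suffice. In this range the intrinsic information is therefore typically achievable, and a helping eavesdropper raises the key rate by exactly $I(X:Y|Z)-I(X:Y)$. We also show that $\KK=I(X:Y)>0$ on a nonempty open set of $2\times4\times2$ distributions. To our knowledge, these are the first sets of positive volume on which a nonzero two-way key rate is known. One-way communication falls strictly short of $I(X:Y)$ almost everywhere. Our protocol has one party sort the samples into correlated pairs, chosen so that the leakage to the eavesdropper cancels.
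\end{abstract}

\section{Introduction}

Suppose that Alice ($X$), Bob ($Y$) and an eavesdropper Eve ($Z$) observe many independent samples of a distribution $p_{XYZ}$. Alice and Bob talk over a public channel and try to agree on a key about which Eve knows nothing. The largest number of key bits per sample is the secret key rate $\KK$ of Maurer \cite{Mau93} and of Ahlswede and Csisz\'ar \cite{AC93}. A formula is known when only one party speaks \cite{AC93}. When both may speak, one generally has only bounds, the most familiar being
\begin{equation}
\label{Eq:Bounds}
I(X:Y)-I(X:Z)\;\leq\;\KK\;\leq\; I(X:Y\downarrow Z)\;\leq\;\min\{I(X:Y),\,I(X:Y|Z)\}.
\end{equation}
Here $I(X:Y\downarrow Z)$ is the intrinsic information \cite{MW99}, the minimum of $I(X:Y|\overline Z)$ over all variables $\overline Z$ that Eve can generate from $Z$.

It is natural to ask which distributions attain the upper bounds. Chitambar, Fortescue and Hsieh \cite{CFH15a} asked this for $I(X:Y|Z)$, which is the key rate when Eve helps by announcing $Z$. They found necessary conditions on the block structure of $p_{XYZ}$, and examples in which the bound is reached only if both parties speak. In \cite{CFH15b} they identified the same question for the intrinsic information as one of the two parts of the secrecy reversibility problem. The intrinsic information is not always achievable \cite{RW03}, and it can be positive when no key can be distilled at all \cite{PGR26}.

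As far as we know, every source whose two-way key rate is known and nonzero obeys some exact constraint, such as a Markov chain, an independence relation or a pattern of zeros \cite{Mau93,AC93,GA10,CFH15a,AG25}. These sources form a set of volume zero, and an arbitrarily small perturbation of one of them gives a source whose key rate is unknown. One might conclude that the upper bounds in Eq.~\eqref{Eq:Bounds} can be attained only in the presence of such structure. We show that, over a wide range of alphabet sizes, most distributions attain the intrinsic information.

Our starting point is a lower bound of Gohari and Anantharam. By a \emph{discussion} we mean a finite sequence of messages, each generated by Alice or Bob from that party's variable and the earlier messages.

\begin{lemma}[{\cite[Theorem 7]{GA10}}]
\label{Lem:GA}
If a discussion consists of an initial part $V$ followed by a part $M$, then
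\begin{equation}
\label{Eq:GA}
\KK\geq I(X:Y|V)-I(X:Y|VM)-I(M:Z|V).
\end{equation}
When $V$ is empty and $M$ has $r$ messages, this rate is achievable with $r$ public messages.
\end{lemma}

Thus $I(X:Y)$ is achievable if some discussion makes $X$ and $Y$ conditionally independent while being itself independent of $Z$. Discussions with the first property were studied by Tyagi \cite{Tya13}. The work closest to ours is that of Abin and Gohari \cite{AG25}. They show that if some variable generated \emph{jointly} from $XY$ has both properties, then the upper bound of \cite{GA10} equals $I(X:Y)$. This does not give a protocol, and they conjecture that $I(X:Y)$ is unachievable for some binary sources of this kind. We construct actual discussions, on many samples, that have both properties up to a vanishing error per sample.

Our results are as follows. All alphabets have at least two letters.
\begin{itemize}
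\item We give a sufficient condition on the channel $p_{YZ|X}$ under which $\KK=I(X:Y)$ for every input distribution, using seven messages (Theorem \ref{Thm:Criterion}). The condition consists of inequalities only. It holds on a nonempty open set for alphabet sizes $2\times4\times2$ (Corollary \ref{Cor:Open}).

\item If $d=\max\{|\mc X|,|\mc Y|\}$ and $|\mc Z|\leq\sqrt d/(\ln d)^2$, then $\KK=I(X:Y\downarrow Z)=I(X:Y)$ for all but a fraction $O(1/d)$ of distributions (Theorem \ref{Thm:Typical}). This is our main result. In the same range it gives the typical value of a helping Eve (Corollary \ref{Cor:Helper}). For $|\mc X|\leq|\mc Y|$, its proof also gives the typical key capacity of a wiretap channel with public discussion (Corollary \ref{Cor:Channel}).

\item For almost every distribution, both one-way rates are strictly below $I(X:Y)$. If $|\mc X|=|\mc Y|\geq|\mc Z|$, then for almost every distribution no discussion on a single sample reaches $I(X:Y)$ in Eq.~\eqref{Eq:GA} either (Theorem \ref{Thm:Dependency}).
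\end{itemize}
For the sources we treat, $I(X:Z)$ or $I(Y:Z)$ is small, so Eq.~\eqref{Eq:Bounds} and its mirror image already locate the key rate approximately. What we prove is that interaction removes the loss entirely, for a fixed source with no exact structure.

Section \ref{Sect:Defns} fixes the definitions and Section \ref{Sect:Pairing} introduces the pairing technique. The results are proven in Section \ref{Sect:Results}, apart from one probabilistic estimate that is left to the appendix. Section \ref{Sect:Conclusion} lists what remains open.

\section{Definitions}
\label{Sect:Defns}

All alphabets are finite. Alice, Bob and Eve hold $X^n$, $Y^n$ and $Z^n$, drawn i.i.d.\ from $p_{XYZ}$, and Alice and Bob have independent local randomness. A rate $R$ is \emph{achievable} if the following holds for every $\epsilon>0$ and all large $n$. There are a public discussion $F$ on the $n$ samples and keys $K_A,K_B\in\mc K$, computed by Alice and Bob from their own data and $F$, such that
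\begin{enumerate}
\item[(i)] $\Pr[K_A=K_B]>1-\epsilon$;
\item[(ii)] $\log|\mc K|-H(K_A|Z^nF)<\epsilon$;
\item[(iii)] $\frac1n\log|\mc K|\geq R-\epsilon$.
\end{enumerate}
The largest achievable rate is $\KK$. We write $\KAB$ or $\KBA$ when $F$ is a single message from Alice or from Bob. By \cite{AC93},
\begin{equation}
\label{Eq:AC}
\KAB=\max_{UV-X-YZ}\;I(U:Y|V)-I(U:Z|V),
\end{equation}
where the maximum is attained and $A-B-C$ denotes a Markov chain.

Fractions of distributions and the phrase ``almost every'' refer to Lebesgue measure on the simplex of all distributions over $\mc X\times\mc Y\times\mc Z$. A \emph{uniformly random channel} $p_{YZ|X}$ has independent rows $p(\cdot,\cdot|x)$, each uniform on the simplex over $\mc Y\times\mc Z$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, and $\one$ for the all-ones vector. For a function $f$ on $\mc Y$, with scalar, vector or matrix values, $\av f=|\mc Y|^{-1}\sum_yf(y)$ is its uniform average.

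\section{Paired Distributions}
\label{Sect:Pairing}

We first recall why Lemma \ref{Lem:GA} holds for empty $V$, which is the only case our protocol uses. Let $R_i\in\{X,Y\}$ be the variable of the party who receives the message $M_i$. If Alice sends $M_i$, then
\[
I(X:Y|M_{<i})=I(XM_i:Y|M_{<i})=I(M_i:Y|M_{<i})+I(X:Y|M_{\leq i}),
\]
and similarly for Bob. Hence
\begin{equation}
\label{Eq:Telescope}
I(X:Y)-I(X:Y|M)=\sum_iI(M_i:R_i|M_{<i}).
\end{equation}
Run the discussion on $k$ samples, but in round $i$ publish only a Slepian--Wolf index of $M_i^k$, at a rate just above $H(M_i|R_iM_{<i})$. The receiver decodes with exponentially small error probability, so both parties end up with $M^k$. Privacy amplification against $Z^k$ and the indices \cite[Section 17.1]{CK11} leaves a key of rate $H(M|Z)-\sum_iH(M_i|R_iM_{<i})$. By Eq.~\eqref{Eq:Telescope}, this equals $I(X:Y)-I(X:Y|M)-I(M:Z)$.

Every discussion constructed below is meant to be used in this way. When we say that a party ``announces'' something, only its Slepian--Wolf index will appear on the public channel.

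Let $T$ be a discussion on one sample. A \emph{pairing} is a distribution $\mu$ of $TY_1Y_2$ under which $TY_1$ and $TY_2$ both have distribution $p_{TY}$. It defines the \emph{paired distribution}
\begin{equation}
\label{Eq:Paired}
\mu(t,y_1,y_2)\,p(x_1,z_1|t,y_1)\,p(x_2,z_2|t,y_2),
\end{equation}
in which Alice holds $TX_1X_2$ and Bob holds $TY_1Y_2$. Bob can bring about this distribution by choosing which samples to put together. Announcing positions chosen according to one's own data is a familiar step in oblivious transfer protocols \cite{CrK88}. Here it matters that almost no samples are discarded.

\begin{lemma}
\label{Lem:Pairing}
Suppose that some paired distribution admits a discussion $M$ such that
\begin{itemize}
\item[(a)] $X_1X_2-TM-Y_1Y_2$, and
\item[(b)] given any value of $TM$, the pair $Z_1Z_2$ has distribution $p_Z\times p_Z$.
\end{itemize}
Then $\KK=I(X:Y)$. If $T$ and $M$ have $r$ and $r'$ messages, then $r+1+r'$ public messages suffice.
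\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$, let $N$ be large, and put $n=\lfloor(1-\epsilon)N/2\rfloor$. We define a discussion on $N$ samples. The parties first generate $T$ for each sample. Bob then privately draws $n$ independent triples $(t,y_1,y_2)$ from $\mu$, which he regards as $2n$ requests $(t,y_1),(t,y_2),\dots$. He also draws a uniformly random ordering $\rho$ of the $N$ positions. To each request in turn he assigns the first unused position, in the order $\rho$, whose value of $TY$ matches the request. If there is none, he assigns the first unused position. He announces the resulting injection $\sigma:\{1,\dots,2n\}\to\{1,\dots,N\}$. Finally, the parties generate $M$ for each of the $n$ pairs, with the messages defined arbitrarily on inputs that Eq.~\eqref{Eq:Paired} excludes. Call the whole discussion $\widehat M=(T^N,\sigma,M^n)$, and let $X_\sigma,Y_\sigma,Z_\sigma,T_\sigma$ list the selected data in the order of the requests.

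We need two facts about the tuple $(X_\sigma,Y_\sigma,Z_\sigma,T_\sigma,M^n)$. First, it is independent of $\sigma$. Indeed, the data reordered by $\rho$ are independent of $\rho$. We have $\sigma=\rho\circ\iota$, where both $\iota$ and the selected data are functions of the reordered data and the requests. Given the reordered data, the requests and $M^n$, the injection $\rho\circ\iota$ is therefore uniform.

Second, the tuple is within total variation distance $o(1)$ of $n$ independent copies of the paired distribution together with its discussion $M$. By the law of large numbers, each value $(t,y)$ is requested $(1-\epsilon)Np(t,y)+o(N)$ times and occurs $Np(t,y)+o(N)$ times. So all requests are met with probability $1-o(1)$. Moreover, given $T^NY^N$ and Bob's private draws, the variables $XZ$ at different positions are independent with distributions $p(x,z|t,y)$.

The tuple takes $2^{O(N)}$ values, so a change of $o(1)$ in total variation changes its entropies by $o(N)$. The unselected data take $2^{O(\epsilon N)}$ values, where the constant depends only on the alphabets of $XYZT$. Using the two facts together with (a) and (b), we get
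\begin{align*}
I(X^N:Y^N|\widehat M)&\leq I(X_\sigma:Y_\sigma|T_\sigma M^n)+O(\epsilon N)=o(N)+O(\epsilon N),\\
H(Z^N|\widehat M)&\geq H(Z_\sigma|T_\sigma M^n)-O(\epsilon N)=2nH(Z)-o(N)-O(\epsilon N).
\end{align*}
The second line gives $I(\widehat M:Z^N)\leq o(N)+O(\epsilon N)$. Lemma \ref{Lem:GA}, applied to $N$ samples regarded as one source, now gives a key rate of at least $I(X:Y)-o(1)-O(\epsilon)$ per sample. Let $N\to\infty$ and then $\epsilon\to0$. The reverse inequality is in Eq.~\eqref{Eq:Bounds}.
\end{proof}

\section{Results}
\label{Sect:Results}

\subsection{Obtaining $I(X:Y)$ with Seven Messages}

Alice could remove all correlation with Bob by announcing $X$, but this costs $I(X:Z)$ in Eq.~\eqref{Eq:GA}. Suppose instead that she announces only the unordered pair $\{X_1,X_2\}$. We will see that Bob can choose the pairing so that this message is exactly independent of $Z_1Z_2$. The order of the two letters remains correlated with Eve. However, when $Y_1=Y_2$ the order is independent of Bob's data, and it never has to be announced. Bob will steer all of Eve's information about the order into this event.

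The symmetry used here goes back to von Neumann \cite{vN51}. Gohari, G\"unl\"u and Kramer \cite{GGK20} use swapped sequences to prove positivity of the key rate, and they observe that positions with equal letters tell Bob nothing about the swap. They discard those positions, whereas we use them to absorb the leakage.

To state the conditions under which this works, let $d=|\mc Y|$ and $m=|\mc Z|\geq2$. Define $g_x(y)\in\R^m$, together with its means and covariances, by
\begin{equation}
g_x(y)=\big(g_{xz}(y)\big)_{z}=\big(dm\,p(y,z|x)\big)_z,\qquad \pi_x=\av{g_x},\qquad C_{xx'}=\av{g_xg_{x'}^\tp}-\pi_x\pi_{x'}^\tp .
\end{equation}
Thus $\pi_x=m\,p_{Z|X=x}$. Let $\delta>0$, $\Gamma\geq\sqrt m$ and $0<\gamma\leq1$. We call the channel $p_{YZ|X}$ \emph{$(\delta,\Gamma,\gamma)$-regular} if the following hold for all $x\neq x'$ and all $y$.
\begin{enumerate}
\item[(R1)] $\|\pi_x-\one\|\leq\delta$.
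\item[(R2)] $d\,p(y|x)\leq\Gamma$, \ $\|C_{xx}\|\leq\Gamma$ \ and \ $\|C_{xx'}\|\leq\gamma/4$.
\item[(R3)] For every $S\subset\mc X$ with $|S|\leq m$ and all vectors $c_s\in\R^m$,
\[
\Big\langle\Big|\sum_{s\in S}c_s^\tp g_s\Big|\Big\rangle\geq\gamma\Big(\sum_{s\in S}\|c_s\|^2\Big)^{1/2}.
\]
\item[(R4)] For every $m\times m$ matrix $c$, \ $\av{|g_x^\tp c\,g_{x'}|}\geq\gamma\max\{\|c\|,\|c\one\|,\|c^\tp\one\|\}$.
\end{enumerate}
Condition (R1) says that $X$ alone tells little about $Z$, although $XY$ together may tell a great deal. Conditions (R3) and (R4) are quantitative forms of linear independence, for the functions $g_{xz}$ and for their products.

\begin{theorem}
\label{Thm:Criterion}
Let $L=\lceil\log_2m\rceil$, and let $p_{YZ|X}$ be $(\delta,\Gamma,\gamma)$-regular with
\begin{equation}
\label{Eq:Small}
\Gamma L\delta\leq\gamma^3/2000.
\end{equation}
Then $\KK=I(X:Y)$ for every input distribution $p_X$, and seven public messages suffice.
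\end{theorem}

Bob's messages will be built from bounded functions with prescribed moments. Conditions (R3) and (R4) supply these by a standard duality argument.

\begin{lemma}
\label{Lem:Moments}
Suppose that (R3) and (R4) hold, and let $x\neq x'$.
\begin{itemize}
\item[(a)] Given $S\subset\mc X$ with $|S|\leq m$ and vectors $v_s\in\R^m$, there is a function $\xi:\mc Y\to\R$ with $\av{\xi g_s}=v_s$ for all $s\in S$ and $\|\xi\|_\infty\leq\gamma^{-1}(\sum_{s\in S}\|v_s\|^2)^{1/2}$.
\item[(b)] Given an $m\times m$ matrix $A$ and $u,v\in\R^m$, there is a function $\xi:\mc Y\to\R$ with $\av{\xi g_xg_{x'}^\tp}=A+u\one^\tp+\one v^\tp$ and $\|\xi\|_\infty\leq\gamma^{-1}(\|A\|+\|u\|+\|v\|)$.
\item[(c)] Let $g=(g_x;g_{x'})\in\R^{2m}$ be the stacked vector, and for $\kappa:\mc Y^2\to\R$ put
\begin{equation}
\label{Eq:Phi}
\Phi(\kappa)=\frac1{d^2}\sum_{y,y'}\kappa(y,y')\,g(y)g(y')^\tp .
\end{equation}
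Given a symmetric $2m\times2m$ matrix $A$, there is a symmetric $\kappa$ with $\Phi(\kappa)=A$ and $\|\kappa\|_\infty\leq\gamma^{-2}\|A\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_i$ be functions on a finite probability space, and let $v_i$ be numbers such that $|\sum_ic_iv_i|\leq\beta\,\E|\sum_ic_if_i|$ for all $c$. Then $f_i\mapsto v_i$ defines a linear functional of norm at most $\beta$ on a subspace of $L^1$. By the Hahn--Banach theorem there is a function $\xi$ with $\|\xi\|_\infty\leq\beta$ and $\E[\xi f_i]=v_i$.

Part (a) follows from this, (R3) and the Cauchy--Schwarz inequality. Part (b) follows from (R4), since the inner product of $c$ with $A+u\one^\tp+\one v^\tp$ is at most $\|A\|\|c\|+\|u\|\|c\one\|+\|v\|\|c^\tp\one\|$ in absolute value. For (c), let $c$ be any $2m\times2m$ matrix. Applying (R3), the convexity of the norm, and (R3) again gives
\[
\frac1{d^2}\sum_{y,y'}|g(y)^\tp c\,g(y')|\geq\gamma\av{\|cg\|}\geq\gamma\Big(\sum_i\av{|(cg)_i|}^2\Big)^{1/2}\geq\gamma^2\|c\|.
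\]
So a solution $\kappa$ with the stated bound exists. Since $A$ is symmetric, we may replace it by its symmetrization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Criterion}]
We construct a three-message discussion $T$, a pairing, and a three-message discussion $M$ that satisfy Lemma \ref{Lem:Pairing}. Put
\[
\pi=m\,p_Z,\qquad\eta=L\delta,\qquad\lambda=32\eta/\gamma .
\]
By Eq.~\eqref{Eq:Small}, $\delta\leq\eta\leq1$. Every convex combination of the $\pi_x$, including $\pi$, lies within $\delta$ of $\one$, has norm at most $2\Gamma$, and has entries summing to $m$.

\medskip
\noindent\textbf{Step 1: Alice narrows $X$ down to $m$ letters.}
The distributions $a$ on $\mc X$ with $\sum_xa(x)\pi_x=\pi$ form a polytope containing $p_X$. It is cut out of the nonnegative orthant by $m$ linear equations, because these equations imply $\sum_xa(x)=1$. Each vertex is therefore supported on at most $m$ letters. Write $p_X=\sum_a\omega(a)\,a$ as a convex combination of vertices. On input $x$, Alice announces the vertex $a$ with probability $\omega(a)a(x)/p_X(x)$. Given this message, $X$ has distribution $a$. Let $S$ be the support of $a$.

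\medskip
\noindent\textbf{Step 2: Bob sorts Eve's information by levels.}
Let $\mc P_0=\{S\}$, and obtain the partition $\mc P_\ell$ from $\mc P_{\ell-1}$ by cutting every cell with more than one element into two halves, as evenly as possible. Then $\mc P_L$ consists of singletons. For $x\in S$, let $\pi_x^\ell$ be the $a$-weighted average of the $\pi_{x'}$ over the cell of $\mc P_\ell$ that contains $x$. Thus $\pi_x^0=\pi$ and $\pi_x^L=\pi_x$. For $\ell=1,\dots,L$ define $e_x^\ell=L(\pi_x^\ell-\pi_x^{\ell-1})$. Then
\begin{equation}
\label{Eq:Levels}
\|e_x^\ell\|\leq2\eta,\qquad\one^\tp e_x^\ell=0,\qquad\frac1L\sum_{\ell=1}^L(\pi+e_x^\ell-\pi_x)=0 .
\end{equation}
By Lemma \ref{Lem:Moments}(a) there are functions $\xi_\ell$ with $\av{\xi_\ell g_x}=\pi+e_x^\ell-\pi_x$ for all $x\in S$ and $\|\xi_\ell\|_\infty\leq4\eta\sqrt m/\gamma\leq1/4$. Set $b_\ell=1+\xi_\ell-\frac1L\sum_k\xi_k$. By the last identity in Eq.~\eqref{Eq:Levels},
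\begin{equation}
\label{Eq:Tilt}
b_\ell\geq\tfrac12,\qquad\frac1L\sum_\ell b_\ell=1,\qquad\av{b_\ell g_x}=\pi+e_x^\ell\quad(x\in S).
\end{equation}
On input $y$, Bob announces $\ell$ with probability $b_\ell(y)/L$. Given $a$ and $\ell$, the distribution of $XYZ$ is $a(x)b_\ell(y)g_{xz}(y)/(dm)$. This is correctly normalized, and its $X$-marginal is still $a$, because the entries of $\pi+e_x^\ell$ sum to $m$.

\medskip
\noindent\textbf{Step 3: Alice narrows $X$ down to two letters.}
Suppose first that the cell of $\mc P_{\ell-1}$ containing $X$ is a singleton $\{x\}$. Then Alice announces $x$. In this case $e_x^\ell=0$, so $Z$ has conditional distribution $p_Z$ by Eq.~\eqref{Eq:Tilt}. For such a value of $T$ we take $Y_1$ and $Y_2$ conditionally independent and $M$ constant. Conditions (a) and (b) of Lemma \ref{Lem:Pairing} then hold for this value.

Otherwise the cell has two halves $S_0$ and $S_1$. Alice draws a letter from the half that does not contain $X$, with probabilities proportional to $a$. She announces the pair $(x_0,x_1)\in S_0\times S_1$ formed by this letter and $X$. A given pair arises from $X=x_0$ with probability $a(x_0)a(x_1)/a(S_1)$, and from $X=x_1$ with probability $a(x_0)a(x_1)/a(S_0)$. Hence $X=x_i$ has conditional probability $\alpha_i=a(S_i)/a(S_0\cup S_1)$.

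This completes $T$. For the rest of the proof we fix a value $t$ of this second kind, rename $x_0,x_1$ as $0,1$, and drop the index $\ell$. We have
\begin{equation}
\label{Eq:TwoRows}
p(x,y,z|t)=\frac{\alpha_x\,b(y)\,g_{xz}(y)}{dm},\qquad\av{bg_x}=\pi+e_x,\qquad\alpha_0e_0+\alpha_1e_1=0 .
\end{equation}
The last identity holds because the average over a cell is the $\alpha$-weighted average over its two halves. The vector $u=e_0-e_1$ is $L$ times the difference of two such averages, so $\|u\|\leq2\eta$.

\medskip
\noindent\textbf{Step 4: Bob's pairing.}
Let $g=(g_0;g_1)$ and $w=\frac1m(\alpha_0\one;\alpha_1\one)$, and put $\nu(y)=w^\tp g(y)=d\sum_x\alpha_xp(y|x)$. Then
\[
0\leq\nu\leq\Gamma,\qquad\av\nu=\av{b\nu}=1,\qquad p(y|t)=b(y)\nu(y)/d .
\]
Let $\Theta$ be the symmetric $2m\times2m$ matrix with blocks
\begin{equation}
\label{Eq:Theta}
\Theta_{00}=\Theta_{11}=\pi\pi^\tp,\qquad\Theta_{01}=\Theta_{10}^\tp=\pi\pi^\tp+u\pi^\tp-\pi u^\tp .
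\end{equation}
With $\Phi$ as in Eq.~\eqref{Eq:Phi}, we claim that there is a symmetric function $B$ on $\mc Y^2$ such that
\begin{equation}
\label{Eq:B}
\Phi(B)=\Theta,\qquad\av{B(y,\cdot)\nu}=b(y),\qquad B(y,y')\geq\lambda d\,[y=y'],
\end{equation}
where $[y=y']$ is $1$ if $y=y'$ and $0$ otherwise.

To construct $B$, let $\Delta=\Theta-\av{bg}\av{bg}^\tp$. By Eq.~\eqref{Eq:TwoRows} its blocks are
\[
\Delta_{xx'}=-e_{x'}\pi^\tp-\pi e_x^\tp-e_xe_{x'}^\tp .
\]
Each block has norm at most $8\Gamma\eta+4\eta^2\leq12\Gamma\eta$, so $\|\Delta\|\leq24\Gamma\eta$. Also $\Delta w=0$, because $\one^\tp e_x=0$ and $\sum_{x'}\alpha_{x'}e_{x'}=0$. Let $C$ be the matrix with blocks $C_{xx'}$, so that $\|C\|\leq2\Gamma$ by (R2). Lemma \ref{Lem:Moments}(c) gives a symmetric $\kappa$ with
\[
\Phi(\kappa)=\Delta-\lambda C,\qquad\|\kappa\|_\infty\leq\frac{24\Gamma\eta+2\Gamma\lambda}{\gamma^2}\leq\frac{88\,\Gamma\eta}{\gamma^3}.
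\]
Now define
\begin{align*}
F(y,y')&=\lambda\big(d\,[y=y']-1\big)+\kappa(y,y'),\qquad f(y)=\av{F(y,\cdot)\nu},\\
B(y,y')&=b(y)b(y')+F(y,y')-f(y)-f(y').
\end{align*}
Since $\Phi(d\,[y=y']-1)=C$, we have $\Phi(F)=\Delta$. It follows that $\av{fg}=\Delta w=0$, and hence also $\av{f\nu}=0$. These two identities give the first two parts of Eq.~\eqref{Eq:B}. For the third part, note that $f(y)\leq\lambda(\Gamma-1)+\|\kappa\|_\infty$. Therefore
\[
B(y,y')-\lambda d\,[y=y']\geq\frac14-2\lambda\Gamma-3\|\kappa\|_\infty\geq\frac14-\frac{328\,\Gamma\eta}{\gamma^3}>0
\]
by Eq.~\eqref{Eq:Small}. This proves the claim.

Bob uses $\mu(y_1,y_2|t)=B(y_1,y_2)\nu(y_1)\nu(y_2)/d^2$. By Eq.~\eqref{Eq:B}, this is nonnegative and both of its marginals equal $p(y|t)$. The paired distribution, given $t$, is
\begin{equation}
\label{Eq:PairLaw}
\frac{\alpha_{x_1}\alpha_{x_2}}{(dm)^2}\,B(y_1,y_2)\,g_{x_1z_1}(y_1)\,g_{x_2z_2}(y_2).
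\end{equation}
Its sum over $y_1,y_2$ is the $(z_1,z_2)$ entry of $m^{-2}\alpha_{x_1}\alpha_{x_2}\Theta_{x_1x_2}$.

\medskip
\noindent\textbf{Step 5: The discussion on a pair.}
We first find a function $h:\mc Y\to[0,\lambda]$ such that
\begin{equation}
\label{Eq:D}
D:=\av{h\,g_0g_1^\tp}=\tfrac\lambda2\pi\pi^\tp+u\pi^\tp-\pi u^\tp .
\end{equation}
Writing $h=\lambda/2+\xi$, we need $\av{\xi g_0g_1^\tp}=A+u\one^\tp-\one u^\tp$, where
\[
A=\tfrac\lambda2\big(\pi\pi^\tp-\pi_0\pi_1^\tp-C_{01}\big)+u(\pi-\one)^\tp-(\pi-\one)u^\tp .
\]
We have $\|\pi\pi^\tp-\pi_0\pi_1^\tp\|\leq8\Gamma\delta\leq\gamma/4$ and $\|C_{01}\|\leq\gamma/4$, so $\|A\|\leq\lambda\gamma/4+4\eta$. Lemma \ref{Lem:Moments}(b) gives a solution with $\|\xi\|_\infty\leq\lambda/4+8\eta/\gamma=\lambda/2$, as required.

The discussion $M$ runs as follows.
\begin{enumerate}
\item Alice announces the unordered pair $\{X_1,X_2\}$. If $X_1=X_2$, nothing more is said.
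\item If $Y_1=Y_2=y$, Bob says ``stop'' with probability $d\,h(y)/B(y,y)$, which is at most one by Eq.~\eqref{Eq:B}. In all other cases he says ``go''.
\item After ``go'', Alice announces $X_1$.
\end{enumerate}
By Eqs.~\eqref{Eq:Theta}, \eqref{Eq:PairLaw} and \eqref{Eq:D}, the joint probability of a value of $M$ and of $(z_1,z_2)$ is $m^{-2}$ times the $(z_1,z_2)$ entry of the following matrix:
\[
\begin{array}{ll}
X_1=X_2=x: & \alpha_x^2\,\Theta_{xx}=\alpha_x^2\,\pi\pi^\tp,\\[3pt]
\text{stop}: & \alpha_0\alpha_1(D+D^\tp)=\alpha_0\alpha_1\lambda\,\pi\pi^\tp,\\[3pt]
\text{go},\ X_1=0:\quad & \alpha_0\alpha_1(\Theta_{01}-D)=\alpha_0\alpha_1(1-\tfrac\lambda2)\,\pi\pi^\tp,\\[3pt]
\text{go},\ X_1=1: & \alpha_0\alpha_1(\Theta_{10}-D^\tp)=\alpha_0\alpha_1(1-\tfrac\lambda2)\,\pi\pi^\tp.
\end{array}
\]
Each is a multiple of $\pi\pi^\tp$, which is condition (b) of Lemma \ref{Lem:Pairing}.

It remains to check condition (a). Every outcome other than ``stop'' determines $X_1X_2$. The probability of ``stop'' together with $Y_1=Y_2=y$ is $\alpha_0\alpha_1\,d\,h(y)\,p(y|0)\,p(y|1)$ for each of the two orders $(X_1,X_2)=(0,1)$ and $(1,0)$. So after ``stop'' the order is independent of $Y_1Y_2$. Lemma \ref{Lem:Pairing} now gives the theorem with $3+1+3$ messages.
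\end{proof}

The hypotheses of Theorem \ref{Thm:Criterion} can be met robustly on very small alphabets.

\begin{corollary}
\label{Cor:Open}
For $|\mc X|=2$, $|\mc Y|=4$ and $|\mc Z|=2$, there is a nonempty open set of distributions on which $\KK=I(X:Y)>0$.
\end{corollary}

\begin{proof}
Write $y=(r,s)\in\{\pm1\}^2$ and $z\in\{\pm1\}$, and consider the strictly positive channel
\begin{equation}
p(y,z|0)=\frac{3+rs+zr}{24},\qquad p(y,z|1)=\frac{3+zs}{24}.
\end{equation}
It has $\pi_0=\pi_1=\one$, $C_{01}=0$, $d\,p(y|x)\leq4/3$ and $\|C_{xx}\|<1$. The functions $g_{0z}$ have the same span as $\{3+rs,\,r\}$, and the functions $g_{1z}$ the same span as $\{1,\,s\}$. So the four functions $g_{xz}$ are linearly independent. The four products $g_{0z}g_{1z'}$ have the same span as $\{3+rs,\,r,\,3s+r,\,rs\}$, so they are linearly independent too. By compactness, (R3) and (R4) hold with $2\gamma$ in place of $\gamma$, for some $\gamma\in(0,1]$.

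Take $\Gamma=2$ and $\delta=\gamma^3/4000$. Every channel close enough to this one is $(\delta,\Gamma,\gamma)$-regular, and Eq.~\eqref{Eq:Small} holds since $L=1$. Such a channel also has $p_{Y|X=0}\neq p_{Y|X=1}$. Combining these channels with all input distributions of full support gives the required open set.
\end{proof}

\subsection{The Key Rate of a Typical Distribution}

For large alphabets, regularity is the typical case. The following is proven in the appendix.

\begin{proposition}
\label{Prop:Random}
Let $|\mc X|\leq|\mc Y|=d$ and $2\leq|\mc Z|=m\leq\sqrt d/(\ln d)^2$. With probability $1-O(1/d)$, a uniformly random channel is $(\delta,\Gamma,\gamma)$-regular for
\[
\delta=48\sqrt{\frac{m\ln d}{d}},\qquad\Gamma=2\sqrt m+5\ln d,\qquad\gamma=\frac1{4000}.
\]
The implied constant is absolute.
\end{proposition}

\begin{theorem}
\label{Thm:Typical}
There is an absolute constant $c$ with the following property. If $d=\max\{|\mc X|,|\mc Y|\}$ and $2\leq|\mc Z|\leq\sqrt d/(\ln d)^2$, then all but a fraction at most $c/d$ of the distributions on $\mc X\times\mc Y\times\mc Z$ satisfy
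\[
\KK=I(X:Y\downarrow Z)=I(X:Y),
\]
with this rate achievable by seven public messages.
\end{theorem}

\begin{proof}
By exchanging Alice and Bob if necessary, assume $|\mc Y|=d$. A uniformly random distribution is obtained by normalizing an array of independent exponential variables, so its channel $p_{YZ|X}$ is a uniformly random channel. For the parameters of Proposition \ref{Prop:Random} we have $L=O(\ln d)$ and
\[
\Gamma L\delta=O\left(\frac{m(\ln d)^{3/2}+\sqrt m\,(\ln d)^{5/2}}{\sqrt d}\right)=O\big((\ln d)^{-1/2}\big).
\]
Hence Eq.~\eqref{Eq:Small} holds once $d$ exceeds an absolute constant. Theorem \ref{Thm:Criterion} and Eq.~\eqref{Eq:Bounds} then give the result. Smaller $d$ are covered by enlarging $c$.
\end{proof}

We have not tried to optimize the constants, and the value of $c$ given by this proof is very large.

In the range of Theorem \ref{Thm:Typical}, we can now say how much is typically gained from the helping Eve of \cite{CFH15a}.

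\begin{corollary}
\label{Cor:Helper}
For the alphabet sizes of Theorem \ref{Thm:Typical} and all but a fraction $O(1/d)$ of distributions, announcing $Z$ raises the key rate by exactly $I(X:Y|Z)-I(X:Y)$, and this amount is strictly positive.
\end{corollary}

\begin{proof}
The key rate when Eve announces $Z$ is $I(X:Y|Z)$ \cite{AC93}, so the formula follows from Theorem \ref{Thm:Typical}. The difference is nonnegative by Eq.~\eqref{Eq:Bounds}. As a function of $p_{XYZ}$, it is continuous on the simplex and real-analytic on its interior. It is not identically zero, as is seen from independent uniform bits $X,Y$ with $Z=X\oplus Y$. Hence it vanishes only on a set of volume zero.
\end{proof}

\begin{remark}
For illustration, let $|\mc Z|=2$ and $|\mc X|=|\mc Y|\to\infty$. The marginals $p_{XZ}$ and $p_{YZ}$ of a random distribution approach uniformity. By the law of large numbers, $I(X:Y|Z)\to\E[W\log W]\approx0.61$ bits and $I(X:Y)\to\E[\overline W\log\overline W]\approx0.33$ bits in probability. Here $W$ is a standard exponential variable and $\overline W$ is the average of two independent copies.
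\end{remark}

Since Theorem \ref{Thm:Criterion} holds for all inputs at once, it also applies to the channel model of \cite{Mau93,AC93}. There Alice chooses the inputs of a memoryless channel $p_{YZ|X}$, and two-way public discussion is allowed between its uses.

\begin{corollary}
\label{Cor:Channel}
Let $|\mc X|\leq|\mc Y|=d$ and $2\leq|\mc Z|\leq\sqrt d/(\ln d)^2$. With probability $1-O(1/d)$, the secret key capacity of a uniformly random channel with two-way public discussion equals the Shannon capacity $\max_{p_X}I(X:Y)$.
\end{corollary}

\begin{proof}
The key capacity lies between $\max_{p_X}\KK$ and $\max_{p_X}I(X:Y)$ \cite{Mau93,AC93}. With the stated probability these agree, by Proposition \ref{Prop:Random}, Theorem \ref{Thm:Criterion} and the estimate in the proof of Theorem \ref{Thm:Typical}.
\end{proof}

Some bound on Eve's alphabet is necessary in Theorem \ref{Thm:Typical}.

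\begin{proposition}
\label{Prop:LargeEve}
If $|\mc Z|\geq|\mc X||\mc Y|$, then almost every distribution has $\KK<I(X:Y)$.
\end{proposition}

\begin{proof}
For almost every distribution, the matrices $p(\cdot,\cdot,z)$ span $\R^{\mc X\times\mc Y}$, and some letter $x_0$ has $p_{Y|X=x_0}\neq p_Y$. Write $p(x,y)[x=x_0]=\sum_zc_zp(x,y,z)$. For small $\epsilon>0$, let Eve generate a bit $\overline Z$ with $\Pr[\overline Z=1|z]=\frac12+\epsilon c_z$. Then $\Pr[\overline Z=1|x,y]=\frac12+\epsilon[x=x_0]$, so $\overline Z-X-Y$. Therefore $\KK\leq I(X:Y|\overline Z)=I(X:Y)-I(\overline Z:Y)<I(X:Y)$.
\end{proof}

\subsection{Communication Dependency in Attaining $I(X:Y)$}

The examples of \cite{CFH15a} that need two-way communication have carefully placed zeros. The next theorem shows that almost all of the distributions in Theorem \ref{Thm:Typical} and Corollary \ref{Cor:Open} need it. It also explains why our discussion combines several samples.

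\begin{theorem}
\label{Thm:Dependency}
Let all three alphabets have at least two letters.
\begin{itemize}
\item[(a)] Almost every distribution has $\KAB<I(X:Y)$ and $\KBA<I(X:Y)$.
\item[(b)] If $|\mc X|=|\mc Y|\geq|\mc Z|$, then for almost every distribution, the right side of Eq.~\eqref{Eq:GA} is strictly less than $I(X:Y)$ for every discussion on a single sample.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For almost every distribution, the rows $p_{Y|X=x}$ are pairwise distinct, and so are the rows $p_{Z|X=x}$. The expression in Eq.~\eqref{Eq:AC} equals
\[
I(X:Y)-I(X:Y|UV)-I(U:Z|V)-I(V:Y).
\]
Suppose that the last three terms vanish. Since $I(X:Y|UV)=0$, all letters $x$ compatible with a value of $UV$ have the same row $p_{Y|X=x}$. So $X$ is a function of $UV$. Then $I(X:Z|V)\leq I(U:Z|V)=0$, and the same argument shows that $X$ is a function of $V$. Hence $I(X:Y)\leq I(V:Y)=0$, which contradicts the distinctness of the rows. The other direction is symmetric.

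\medskip
\noindent(b) Let $d=|\mc X|=|\mc Y|$ and $m=|\mc Z|$. Call $p$ \emph{generic} if it is strictly positive, the matrix $p_{XY}$ is invertible with all $2\times2$ minors nonzero, and the matrices $p_{XZ}-p_Xp_Z^\tp$ and $p_{YZ}-p_Yp_Z^\tp$ both have rank $m-1$. Almost every $p$ is generic.

Suppose that $p$ is generic and that the right side of Eq.~\eqref{Eq:GA} equals $I(X:Y)$. By Eq.~\eqref{Eq:Telescope}, each message of $V$ is then independent of the receiver's variable, given the earlier messages. Since $p_{XY}$ is invertible, induction shows that the distribution of each such message does not depend on the sender's variable. So $V$ is independent of $XYZ$. Fixing a value of $V$ leaves a discussion $M$ for $p$ with $I(X:Y|M)=I(M:Z)=0$.

Consider the tree of partial transcripts of $M$ that have positive probability. Each node is reached with probability $a(x)b(y)$ on inputs $(x,y)$, where $a$ and $b$ are the products of Alice's and of Bob's message probabilities. At the root, $a=b=\one$. Where Alice speaks, the children have the same $b$ as the parent and their vectors $a$ sum to the parent's, and symmetrically for Bob. At a leaf, $I(M:Z)=0$ gives
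\[
a^\tp G_zb=0\ \text{ for all }z,\qquad\text{where }G_z(x,y)=p(x,y,z)-p(x,y)p(z).
\]
Also, the matrix $a(x)p(x,y)b(y)$ has rank one at a leaf, so $a$ or $b$ is supported on a single letter. Label each leaf by such a letter and each inner node by its speaker.

Given any finite labeled tree and any $p$, assign a pair of subspaces $(\mc A,\mc B)$ of $\R^d$ to each node as follows. At a leaf labeled $x$, let $\mc A$ be the coordinate axis of $x$, and let $\mc B$ consist of all $b$ with $(G_zb)(x)=0$ for all $z$. Where Alice speaks, let $\mc A$ be the sum of the children's first spaces and $\mc B$ the intersection of their second spaces. Use the symmetric rules for leaves labeled $y$ and for Bob's nodes. By induction, $\mc A^\tp G_z\mc B=\{0\}$ at every node and for every $z$. For the tree of $M$, induction also gives $(a,b)\in\mc A\times\mc B$ at every node. In particular $(\one,\one)\in\mc A\times\mc B$ at the root.

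There are countably many labeled trees. It therefore suffices to fix one and show that the set $\Omega$ of distributions with $(\one,\one)\in\mc A\times\mc B$ at the root has volume zero. By the Tarski--Seidenberg theorem $\Omega$ is semialgebraic. If its volume is positive, it has an interior point $p$, which we may take to be generic. Let $(\mc A,\mc B)$ now denote the root spaces for this $p$.

For $a$ near $\one$, the linear system $a^\tp G_zb=0$ $(z\in\mc Z)$ in the unknown $b$ has rank exactly $m-1$. Indeed, this is its rank at $a=\one$, and $\sum_zG_z=0$ prevents a larger one. Since $b=\one$ is a solution for $a=\one$, there is a solution $b$ near $\one$ for every $a$ near $\one$. The distribution $p'\propto a(x)b(y)p(x,y,z)$ is then close to $p$, so it lies in $\Omega$. It has $p'_Z=p_Z$, and hence $G'_z(x,y)\propto a(x)G_z(x,y)b(y)$. The root spaces for $p'$ are therefore obtained from $\mc A$ and $\mc B$ by dividing coordinatewise by $a$ and $b$. Thus $p'\in\Omega$ implies $a\in\mc A$. As this holds for all $a$ near $\one$, we get $\mc A=\R^d$. By symmetry $\mc B=\R^d$. But then every $G_z$ is zero, which contradicts the rank condition.
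\end{proof}

Part (b) concerns each finite discussion. It does not exclude that longer and longer discussions on a single sample approach $I(X:Y)$. For certain erasure sources, even the supremum of Eq.~\eqref{Eq:GA} over single-sample discussions is known to be below the key rate \cite{GGK20}.

\section{Conclusion}
\label{Sect:Conclusion}

We have found the exact two-way key rate of all but a fraction $O(1/d)$ of distributions whose larger honest alphabet has $d$ letters and whose eavesdropper has at most $\sqrt d/(\ln d)^2$. For these sources Eve's variable costs Alice and Bob no key at all, although it is correlated with each of their variables and lowers both one-way rates. Attaining the intrinsic information therefore requires no block structure and no Markov chain.

Two questions remain. The first is how large Eve's alphabet may be. For $|\mc X|=|\mc Y|=d$, the rate $I(X:Y)$ is typically achievable up to $|\mc Z|=\sqrt d/(\ln d)^2$ and almost never achievable from $|\mc Z|=d^2$ on. We do not know what happens in between, and in particular our results do not cover three alphabets of equal size. The second concerns the other bound in Eq.~\eqref{Eq:Bounds}. We have not characterized the distributions with $\KK=I(X:Y|Z)$. Corollary \ref{Cor:Helper} shows that they are rare in our range of alphabet sizes, but we do not know whether they can ever fill an open set, as those with $\KK=I(X:Y)$ do.

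\section{Appendix}

\subsection{Proof of Proposition \ref{Prop:Random}}

We may assume that $d$ exceeds a suitable absolute constant. Let $W_{xz}(y)$ be independent exponential variables of mean one, and let $W_x(y)=(W_{xz}(y))_z$. A uniformly random channel is given by
\[
g_{xz}(y)=\frac{W_{xz}(y)}{s_x},\qquad s_x=\frac1m\sum_z\av{W_{xz}} .
\]
We use $i,j$ for index pairs $(x,z)$. There are at most $d^{3/2}$ such pairs.

\medskip
\noindent\textbf{Conditions (R1) and (R2).}
Put $\tau=16\sqrt{(\ln d)/d}$. We claim that with probability $1-O(1/d)$, for all $i$, $j$ and $y$,
\begin{equation}
\label{Eq:Conc}
W_i(y)\leq4\ln d,\qquad|\av{W_i}-1|\leq\tau,\qquad\big|\av{W_iW_j}-1-[i=j]\big|\leq\tau .
\end{equation}
The first inequality fails somewhere with probability at most $d^{5/2}d^{-4}$. For the other two we may therefore replace each variable by its minimum with $4\ln d$. This changes the expectations by $O(d^{-3})$. Each average is now a mean of $d$ i.i.d.\ variables that lie in $[0,16(\ln d)^2]$ and have variance at most $\E W^4=24$. By Bernstein's inequality, it deviates from its expectation by more than $15\sqrt{(\ln d)/d}$ with probability at most
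\[
2\exp\left(-\frac{225\ln d}{48+o(1)}\right)\leq2d^{-4}.
\]
There are $O(d^3)$ averages, which proves the claim.

Assume Eq.~\eqref{Eq:Conc}. Then $|s_x-1|\leq\tau$, so each entry of $\pi_x$ is within $3\tau$ of one. Hence $\|\pi_x-\one\|\leq3\tau\sqrt m=\delta$. Next, $d\,p(y|x)=\frac1m\sum_zg_{xz}(y)\leq5\ln d$. Finally, the entries of the covariance matrices are $[i=j]+O(\tau)$. Since $m\tau=o(1)$, this gives $\|C_{xx}\|\leq2\sqrt m$ and $\|C_{xx'}\|\leq\gamma/4$ for $x\neq x'$.

\medskip
\noindent\textbf{Conditions (R3) and (R4).}
We use the small-ball method \cite{KM15}. In this part $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable.

Let $W$ and $W'$ be independent vectors of independent exponential variables of mean one. A linear form $Q=c^\tp W$ has $\E Q^2=\|c\|^2+(\one^\tp c)^2$. The fourth central moment of an exponential variable is $9$, so $\E(Q-\E Q)^4\leq9\|c\|^4$. Therefore
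\begin{equation}
\label{Eq:L4}
\|Q\|_4\leq|\one^\tp c|+\sqrt3\,\|c\|\leq2\|Q\|_2 .
\end{equation}
A bilinear form $Q=W^\tp cW'$ has
\begin{equation}
\label{Eq:L2}
\E Q^2=\|c\|^2+\|c\one\|^2+\|c^\tp\one\|^2+(\one^\tp c\one)^2 .
\end{equation}
Its conditional second moment $\E[Q^2|W']=\|cW'\|^2+(\one^\tp cW')^2$ is a sum of squares of linear forms $Q_k$ in $W'$. Applying Eq.~\eqref{Eq:L4} first given $W'$, and then to each $Q_k$, we obtain
\[
\E Q^4\leq16\,\Big\|\sum_kQ_k^2\Big\|_2^2\leq16\Big(\sum_k\|Q_k\|_4^2\Big)^2\leq256\,(\E Q^2)^2 .
\]
For forms of either kind, the Paley--Zygmund inequality now gives
\begin{equation}
\label{Eq:PZ}
\Pr\big[|Q|\geq\tfrac12\|Q\|_2\big]\geq\frac{(3/4)^2}{256}>\frac1{500}.
\end{equation}

For a set $S$ with $|S|\leq m$, let $v(y)=(W_x(y))_{x\in S}$. For a pair $x\neq x'$, let $v(y)=W_x(y)W_{x'}(y)^\tp$. In either case the $v(y)$ are $d$ i.i.d.\ vectors in a space of dimension at most $m^2$, and the forms $Q$ are exactly the linear functions of $v$. The event in Eq.~\eqref{Eq:PZ} is a union of two half-spaces. By Sauer's lemma, such events cut out at most $\mc N=(2d+1)^{2m^2+2}$ subsets of any $2d$ points.

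By the Vapnik--Chervonenkis inequality \cite{VC71}, the probability that some such event has an empirical frequency more than $\epsilon$ away from its probability is at most $4\mc Ne^{-d\epsilon^2/8}$, provided $d\geq2/\epsilon^2$. Take $\epsilon=1/1000$ and sum over the at most $(d+1)^m+d^2$ choices of $S$ or $(x,x')$. Since $m^2\ln d=o(d)$, the total failure probability is $e^{-\Omega(d)}$.

Outside this failure event, every form satisfies $|Q(v(y))|\geq\frac12\|Q\|_2$ for at least a fraction $1/1000$ of the letters $y$. Hence $\av{|Q(v)|}\geq\|Q\|_2/2000$. Passing from $W$ to $g$ in a linear form divides each coefficient vector $c_x$ by $s_x$, and in a bilinear form it divides $c$ by $s_xs_{x'}$. Under Eq.~\eqref{Eq:Conc} these divisors are at most $2$. Conditions (R3) and (R4) with $\gamma=1/4000$ now follow from $\|Q\|_2\geq\|c\|$ for linear forms and from Eq.~\eqref{Eq:L2} for bilinear ones. \qed

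\end{document}
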